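\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Partially Ordered Convex Preferences Guarantee Nash Equilibrium Exactly in Finite Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
A strict preference relation on the strategy profiles of a game is continuous if its upper and lower sections are open, and convex if its upper sections are convex. For ordered preferences, these two axioms guarantee an equilibrium on any compact convex strategy sets. We ask on which strategy sets they still do so for non-ordered preferences. For strict partial orders, we prove that the answer is exactly the finite-dimensional sets, provided that at least two players have a choice. In finite dimension an equilibrium exists, also under moving constraints, although the preference maps need not be lower semi-continuous. Every infinite-dimensional compact convex set, on the other hand, is a strategy set in a game without equilibrium in which all players but one have continuous quasi-concave utilities. The same construction shows that only polytopes remain if transitivity is weakened to acyclicity. We give applications to mixed strategies and to the Arrow-Debreu economy under uncertainty.
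\end{abstract}

\section{Introduction}
A player whose preferences have no numerical representation is described by a binary relation. Let $\Lambda=\{1,\dots,N\}$ be a set of players, let $X_i$ be the non-empty compact convex strategy set of player $i$, and put $X=\prod_{i\in\Lambda}X_i$. Player $i$ has a strict preference relation $\succ_i$ on $X$ and a constraint map $K_i:X\rightrightarrows X_i$. The relation induces the preference map
\begin{equation}\label{pref}
P_i(x)=\{y_i\in X_i\mid (x_{-i},y_i)\succ_i x\}.
\end{equation}
A profile $x$ is an equilibrium of the generalized Nash game $\Gamma=(X_i,K_i,\succ_i)_{i\in\Lambda}$ if
\begin{equation}\label{eq}
x_i\in K_i(x)\quad\text{and}\quad P_i(x)\cap K_i(x)=\emptyset\quad\text{for all }i\in\Lambda.
\end{equation}
When $K_i\equiv X_i$ for all $i$, we speak of a Nash game.

Sultana-Valecha \cite[Section 4]{sultana} study these games in $\mathbb R^n$ for relations that are irreflexive, convex on the whole of $X$, and continuous. They define continuity by the openness of upper and lower sections. They also give, as an alternative description, a sequential condition which amounts to the openness of the graph of $\succ_i$, and it is this condition that they use to show that $P_i$ is lower semi-continuous. The two conditions agree for ordered preferences, where existence is classical \cite{debreu,fan,glicksberg}, but they differ in general. This suggests a question: \emph{on which strategy sets do convexity and open sections guarantee an equilibrium, and how does the answer depend on the order properties of the preferences?}

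The existence theorems for non-ordered preferences place their hypotheses on the maps $P_i$. Shafer-Sonnenschein \cite{shafson} require an open graph, Borglin-Keiding \cite{borglin} a suitable majorant, Yannelis-Prabhakar \cite{yanpra} open lower sections, and He-Yannelis \cite{he} a continuous inclusion property. Open sections of $\succ_i$ give no direct control of $P_i$, because both profiles compared in (\ref{pref}) move with $x_{-i}$. A second line of work asks when open sections imply an open graph. It goes back to Schmeidler \cite{schmeidler}, Shafer \cite{shafer} and Bergstrom-Parks-Rader \cite{bpr}, and was continued by Uyanik-Khan \cite{uyanik} and Ghosh-Khan-Uyanik \cite{ghosh}. In particular, \cite[Example 5]{ghosh} shows that Shafer's result does not extend to all convex subsets of $\mathbb R^n$. As far as we know, it has not been determined whether equilibria survive when the graph fails to be open.

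In this work, we answer the question for compact convex sets in arbitrary Hausdorff locally convex spaces. The main result is that continuous convex strict partial orders guarantee an equilibrium if and only if all strategy sets are finite-dimensional (Theorem \ref{main}). For sufficiency, we show that in finite dimension transitivity yields an open majorant, even though the graph itself need not be open. For necessity, we find in every infinite-dimensional compact convex set the material for a game without equilibrium. We also show that acyclic preferences guarantee an equilibrium only on polytopes, whereas intersections of finitely many interval orders do so on all sets. Finally, we apply the results to mixed strategies and to competitive equilibrium.

\section{Preliminaries}
All convex sets lie in Hausdorff locally convex spaces, and openness in such a set is always relative. We write $\co$, $\overline{\co}$, $\cl$ and $\ext$ for the convex hull, the closed convex hull, the closure and the set of extreme points. A polytope is the convex hull of a finite set. In a Hilbert space, $|\cdot|$ is the norm and $B(x,r)$ is an open ball. A constraint map is \emph{regular} if it is lower semi-continuous and has a closed graph and non-empty convex values.

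\begin{definition}
For a relation $\succ$ on a convex set $X$, put $U(x)=\{y\mid y\succ x\}$ and $L(y)=\{x\mid y\succ x\}$. The relation is called
\begin{itemize}
\item[(a)] \emph{continuous} if all $U(x)$ and $L(y)$ are open, and \emph{convex} if all $U(x)$ are convex;
\item[(b)] \emph{admissible} if it is irreflexive, continuous and convex;
\item[(c)] \emph{acyclic} if there is no cycle $x^1\succ\dots\succ x^m\succ x^1$;
\item[(d)] a \emph{strict partial order} if it is irreflexive and transitive;
\item[(e)] an \emph{interval order} if it is irreflexive, and $y\succ x$, $y'\succ x'$ imply that $y\succ x'$ or $y'\succ x$.
\end{itemize}
\end{definition}
The strict part of a complete transitive relation is an interval order. An intersection of interval orders is a strict partial order, and a strict partial order is acyclic.

We use the following classical theorems about a non-empty compact convex set $C$.
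\begin{itemize}
\item Fan-Glicksberg \cite{fan,glicksberg}: a map $C\rightrightarrows C$ with closed graph and non-empty convex values has a fixed point.
\item Milman \cite[Section 1]{phelps}: if $C=\overline{\co}\,S$ with $S$ closed, then $\ext C\subseteq S$.
\item Choquet \cite[Section 3]{phelps}: if $C$ is metrizable, each of its points is the barycenter of a probability measure on the Borel set $\ext C$.
\item Klee \cite{klee}: if $C$ is finite-dimensional and all its affine images in $\mathbb R^2$ are polytopes, then $C$ is a polytope.
\end{itemize}

We also need the theorem of Shafer-Sonnenschein \cite{shafson} in its known locally convex form. We include a proof for completeness.

\begin{proposition}\label{SS}
For each $i\in\Lambda$, let $K_i$ be regular and let $P_i:X\rightrightarrows X_i$ be any map with open graph such that $x_i\notin\co P_i(x)$ for all $x$. Then some $x\in X$ satisfies (\ref{eq}).
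\end{proposition}
\begin{proof}
Suppose not, and let $\Phi$ be the compact set of all $x$ with $x_i\in K_i(x)$ for every $i$. By the openness of the graphs and the lower semi-continuity of the $K_i$, we can cover $\Phi$ by open sets $O_1,\dots,O_m$ with the following property. For each $a$ there are a player $i(a)$ and a closed convex set $Y_a\subseteq X_{i(a)}$ such that $Y_a\subseteq P_{i(a)}(x)$ and $Y_a\cap K_{i(a)}(x)\ne\emptyset$ for all $x\in O_a$.

Let $\varphi_0,\dots,\varphi_m$ be a partition of unity subordinate to $X\setminus\Phi,O_1,\dots,O_m$. Put $\Psi_0(x)=\prod_iK_i(x)$ and $\Psi_a(x)=\{(x_{-i(a)},y)\mid y\in Y_a\cap K_{i(a)}(x)\}$ for $a\ge1$. The map
\[
x\mapsto\sum_{a:\,\varphi_a(x)>0}\varphi_a(x)\Psi_a(x)
\]
has a closed graph and non-empty convex values in $X$, so it has a fixed point $x$. If $\varphi_0(x)>0$, then cancelling the terms equal to $x_i$ gives $x_i\in K_i(x)$ for each $i$. This is impossible, since $\varphi_0$ vanishes on $\Phi$. Hence $\varphi_0(x)=0$ and $\varphi_a(x)>0$ for some $a\geq1$. The same cancellation gives $x_i\in\co P_i(x)$ for $i=i(a)$, a contradiction.
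\end{proof}

\section{Generalized Nash Games with Partially Ordered Preferences}
In this section we prove the existence results. We first observe that the map (\ref{pref}) can be very irregular, even for an admissible strict partial order in $\mathbb R^3$.

\begin{remark}\label{wild}
Let $X_1=[0,1]$, let $X_2$ be the closed unit disc, and let $S$ be any subset of the unit circle. Declare $y\succ_1x$ if $x_1<1/3$ and $y_1>2/3$, unless $x_2=y_2\in S$. This relation is admissible, because removing a point of the circle leaves an open convex subset of $X_2$. It is transitive, because it has no chain of three elements. But $P_1(0,x_2)$ is empty exactly when $x_2\in S$. Thus $\{x\mid P_1(x)\neq\emptyset\}$ need not even be a Borel set.
\end{remark}

We therefore look for a majorant, in the spirit of \cite{borglin}. Call a relation on a convex set $X$ \emph{majorized} if its graph $\{(x,y)\mid y\succ x\}$ is contained in an open set $W\subseteq X\times X$ such that $x\notin\co\{y\mid(x,y)\in W\}$ for all $x$. The enlargement used in the next proof is modelled on the adjusted sublevel sets of Aussel-Hadjisavvas \cite{aussel}.

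\begin{proposition}\label{key}
Every admissible strict partial order on a convex subset $X$ of $\mathbb R^n$ is majorized.
\end{proposition}
\begin{proof}
Working in the affine hull, we may assume that $X$ has an interior point. If $U(x)=\emptyset$, put $\hat U(x)=\emptyset$. Otherwise put $d(x)=\dist(x,U(x))$ and
\[
\hat U(x)=\begin{cases}U(x),&d(x)=0,\\ \{y\in X\mid\dist(y,U(x))<d(x)\},&d(x)>0.\end{cases}
\]
The set $\hat U(x)$ is convex, contains $U(x)$ and does not contain $x$. Let $W$ be the interior in $X\times X$ of the graph of $\hat U$. It remains to show that $(x,y)\in W$ whenever $y\succ x$.

The non-empty open set $U(x)$ contains an $n$-simplex, which contains a ball $B(b,r)$. Let $O$ be the intersection of the lower sections of $y$ and of the vertices of this simplex. Then $O$ is a neighbourhood of $x$, and by convexity
\begin{equation}\label{ball}
\{y\}\cup B(b,r)\subseteq U(x')\quad\text{for all }x'\in O.
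\end{equation}
Choose $\lambda\in(0,1)$ so small that $z=(1-\lambda)x+\lambda b\in O$. Then $U(z)$ is a neighbourhood of $y$. Put $\varepsilon=\lambda r/2$. We claim that
\begin{equation}\label{claim}
U(z)\cap B(y,\varepsilon)\subseteq\hat U(x')\quad\text{for all }x'\in O\cap B(x,\varepsilon).
\end{equation}
If $d(x')\geq\varepsilon$, this follows from $y\in U(x')$. If $d(x')<\varepsilon$, there is $q\in U(x')$ with $|q-x|<\lambda r$. Then
\[
z=(1-\lambda)q+\lambda b',\qquad\text{where } b'=b+\tfrac{1-\lambda}{\lambda}(x-q)\in B(b,r).
\]
Hence $z\succ x'$ by (\ref{ball}) and convexity, and transitivity gives $U(z)\subseteq U(x')$. This proves (\ref{claim}), and so $(x,y)\in W$.
\end{proof}

In two other cases the graph itself is open. The first is essentially the argument of \cite{shafer,bpr}; see also \cite{uyanik}. The second uses the standard example from the dimension theory of orders \cite{dushnik}.

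\begin{proposition}\label{easy}
An admissible relation on a convex set $X$ has an open graph, and hence is majorized, if
\begin{itemize}
\item[(a)] $X$ is a polytope; or
\item[(b)] the relation is an intersection of finitely many interval orders, which need not be continuous or convex.
\end{itemize}
\end{proposition}
\begin{proof}
Let $y\succ x$.

(a) The intersection of $X$ with a small cube centred at $y$ is a polytope contained in $U(x)$. Its vertices, and hence all its points, lie in $U(x')$ for every $x'$ near $x$.

(b) Let there be $m$ interval orders, and suppose that $(x,y)$ is not interior to the graph. For $k=0,\dots,m$, choose successively
\[
x^k\in L(y)\cap\bigcap_{j<k}L(y^j),\qquad y^k\in U(x)\cap\bigcap_{j<k}U(x^j),\qquad y^k\not\succ x^k.
\]
This is possible because the two sets are neighbourhoods of $x$ and $y$. Then $y^j\succ x^k$ whenever $j\neq k$. One of the $m$ orders omits two of the $m+1$ pairs $(x^k,y^k)$, which contradicts the definition of an interval order.
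\end{proof}

\begin{theorem}\label{exist}
Suppose that each $K_i$ is regular and each $\succ_i$ is admissible. Then $\Gamma=(X_i,K_i,\succ_i)_{i\in\Lambda}$ has an equilibrium in each of the following cases:
\begin{itemize}
\item[(a)] each $X_i$ is finite-dimensional and each $\succ_i$ is transitive;
\item[(b)] each $X_i$ is a polytope;
\item[(c)] each $\succ_i$ is an intersection of finitely many interval orders.
\end{itemize}
\end{theorem}
\begin{proof}
By Propositions \ref{key} and \ref{easy}, each $\succ_i$ is majorized by an open set $W_i$. The map
\begin{equation}\label{hatP}
\hat P_i(x)=\{y_i\in X_i\mid (x,(x_{-i},y_i))\in W_i\}
\end{equation}
has an open graph, and it satisfies $P_i(x)\subseteq\hat P_i(x)$ and $x_i\notin\co\hat P_i(x)$. Apply Proposition \ref{SS} to the maps $\hat P_i$.
\end{proof}

\begin{remark}
\begin{itemize}
\item[(i)] Case (a) cannot be obtained by extending the preferences to quasi-concave utilities (for the method of completions, see \cite{bade}). On $[0,1]$, let $y\succ x$ if $y>0.9$ and $0.2<x<0.4$, or if $y<0.1$ and $0.6<x<0.8$. This is an admissible strict partial order, but no quasi-concave $u$ satisfies both $u(1)>u(0.3)$ and $u(0)>u(0.7)$.
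\item[(ii)] Convexity on the whole of $X$, as assumed in \cite{sultana}, cannot be weakened to convexity of the sets $P_i(x)$. On $X=[0,1]^2$, put $A=\{x\mid x_2/2<x_1<2x_2\}$ and $V=\{x\mid x_1>1/2,\ x_2<1/4\}$. Let $y\succ_1x$ in three cases:
\begin{itemize}
\item[(1)] $x\in A$, $y_1<y_2/2$ and $x_2/2<y_2<2x_2$;
\item[(2)] $x\in A$, $y\in V$ and $y_2\neq x_2$;
\item[(3)] $x_1<1/2$ and $y\in V$, unless $0<x_2/2\le y_2\le2x_2$.
\end{itemize}
This relation is irreflexive and continuous, and each $P_1(x)$ is convex. If $z\succ_1y\succ_1x$, then $y\succ_1x$ holds by (1) and $z\succ_1y$ holds by (3), so $z\succ_1x$ by (2). Give player 2 the utility $-|x_1-x_2|$. There is no Nash equilibrium, since $(1,0)\succ_1(0,0)$ and $(0,t)\succ_1(t,t)$ for $t>0$.
\end{itemize}
\end{remark}

\section{Nash Games without Equilibrium}
In this section we show that the assumptions on the strategy sets in Theorem \ref{exist} are necessary. We first isolate a geometric configuration, and then we build a game on it.

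\subsection{Convex Sets and Escaping Sequences}
\begin{definition}
Let $C$ be a compact convex subset of a Hilbert space with $0\in C$. Let $w_k\to0$ in $C$, and let $E_k$ be the segment $[w_k,w_{k+1}]$. The sequence $(w_k)_{k\ge1}$ is \emph{escaping} if
\begin{itemize}
\item[(E1)] $0\notin E_k$ for all $k$;
\item[(E2)] $C$ is the union of compact convex sets $D_1\subseteq D_2\subseteq\cdots$ such that for every $n$ there is $m$ with
\[
(1-\lambda)e+\lambda d\notin E_j\quad\text{for all }j,k\ge m,\ e\in E_k,\ d\in D_n,\ \lambda\in(0,1].
\]
\end{itemize}
It is \emph{strongly escaping} if, in addition,
\begin{itemize}
\item[(E3)] there is $\theta\in(0,1]$ such that $E_k\cap\theta(C-C)=\emptyset$ for all $k$.
\end{itemize}
\end{definition}

Condition (E3) cannot hold in finite dimension. The next lemma shows that dimension is the only obstruction.

\begin{lemma}\label{infinite}
Every infinite-dimensional compact convex set has a continuous affine image which carries a strongly escaping sequence.
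\end{lemma}
\begin{proof}
Choose continuous linear functionals $f_1,f_2,\dots$ whose restrictions to the given set are linearly independent and satisfy $|f_k|\le2^{-k}$. The map $x\mapsto(f_k(x))_k$ sends the set continuously onto an infinite-dimensional compact convex set $C\subseteq\ell^2$. After a translation, $0\in C$.

Let $Y$ be the linear span of $C$, and let $\|\cdot\|$ be the norm on $Y$ whose closed unit ball is $C-C$. Convergence and closures refer to $|\cdot|$ unless stated otherwise. Since $C-C$ is compact, $\|\cdot\|$ is lower semi-continuous. We shall use the following fact twice.
\begin{itemize}
\item[($\dagger$)] Let $q_k\to v$ in $C$. If $\|q_k-p_k\|\le\varepsilon$ for points $p_k$ of a fixed finite-dimensional subspace of $Y$, then $\limsup\|q_k-v\|\le2\varepsilon$.
\end{itemize}
Indeed, every subsequence of $(p_k)$ has a further subsequence converging in both norms to some $p$, and $\|v-p\|\le\varepsilon$ by lower semi-continuity.

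\emph{Step 1.} We find $\delta>0$ and a sequence $u_k\to v$ in $C$ with $\|u_k-v\|\ge\delta$ such that, for every $\kappa>0$, the set $C$ is an increasing union of compact convex sets $D_n$ satisfying
\begin{equation}\label{small}
\limsup\|q_k-v\|<\kappa\quad\text{whenever }q_k\to v\text{ and all }q_k\text{ lie in one }D_n.
\end{equation}

Suppose first that some $v\in\ext C$ is the limit of a sequence $(u_k)$ in $C$ with $\inf_k\|u_k-v\|>0$. Put
\[
A_n=\overline{\co}\{c\in C\mid|c-v|\ge1/n\},\qquad D_n=\co(\{v\}\cup A_n).
\]
The sets $D_n$ are compact and increase to $C$, and $v\notin A_n$ by Milman's theorem. If $q_k=v+\lambda_k(a_k-v)\to v$ with $a_k\in A_n$ and $\lambda_k\in[0,1]$, it follows that $\lambda_k\to0$. Since $\|q_k-v\|\le\lambda_k$, we obtain (\ref{small}).

Suppose next that there is no such extreme point. Then a countable dense subset $\{a_1,a_2,\dots\}$ of $\ext C$ is also $\|\cdot\|$-dense in $\ext C$. Since $Y$ is infinite-dimensional, its unit ball $C-C$ is not $\|\cdot\|$-totally bounded, and so neither is $C$. Take a $\|\cdot\|$-separated sequence in $C$, pass to a convergent subsequence, and discard at most one term. This gives $u_k$, $v$ and $\delta$. Given $\kappa$, put $\varepsilon=\kappa/3$ and
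\[
D_n=C\cap\bigl(\co\{a_1,\dots,a_n\}+\varepsilon(C-C)\bigr).
\]
Then (\ref{small}) follows from ($\dagger$). That the $D_n$ cover $C$ is a classical consequence of Choquet's theorem (compare \cite{haydon}). Let $c\in C$ be the barycenter of a probability measure $\mu$ on $\ext C$. For large $n$, the compact sets $a_j+\frac\varepsilon2(C-C)$ with $j\le n$ cover $\ext C$ up to measure $\varepsilon/2$. Put $\phi(a)=a_j$ if the $j$-th of these sets is the first to contain $a$, and $\phi(a)=a_1$ if none contains it. By Jensen's inequality,
\[
\Bigl\|c-\int\phi\,d\mu\Bigr\|\le\int\|a-\phi(a)\|\,d\mu(a)\le\varepsilon.
\]
Hence $c\in D_n$.

\emph{Step 2.} Translate $C$ so that $v=0$. This changes neither $Y$ nor its norm, and $\|c\|\le1$ on $C$. Put $\alpha=\delta/3$. By ($\dagger$), only finitely many $u_k$ lie within $\|\cdot\|$-distance $\alpha$ of a given finite-dimensional subspace. Hence there is a subsequence $(w_k)$ in which each term has $\|\cdot\|$-distance at least $\alpha$ from the span of the earlier terms.

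Let $q=\sum_{l=1}^pt_lw_{k_l}$ with $k_1<\dots<k_p$. Then $|t_p|\le\|q\|/\alpha$ and $\|q-t_pw_{k_p}\|\le(1+1/\alpha)\|q\|$. Induction on $p$ gives $\sum_l|t_l|\le((1+1/\alpha)^p-1)\|q\|$. With $\kappa=(1+1/\alpha)^{-4}$ we obtain
\begin{equation}\label{four}
\|q\|\ge\kappa\sum_l|t_l|\quad\text{whenever }p\le4.
\end{equation}
In particular, $\|e\|\ge\kappa$ for all $e\in E_k$. This gives (E1), and (E3) with $\theta=\kappa/2$.

Take the sets $D_n$ of Step 1 for this $\kappa$, and suppose that (E2) fails for some $n$. Then for every $m$, some $q_m\in D_n$ is an affine combination of at most four points $w_k$ with $k\ge m$. By (\ref{four}), its coefficients satisfy
\[
1\le\sum_l|t_l|\le\|q_m\|/\kappa\le1/\kappa.
\]
Thus $\|q_m\|\ge\kappa$, while $|q_m|\le\kappa^{-1}\sup_{k\ge m}|w_k|\to0$. This contradicts (\ref{small}).
\end{proof}

The finite-dimensional counterpart is needed only for acyclic preferences.

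\begin{lemma}\label{plane}
Every non-empty finite-dimensional compact convex set which is not a polytope has an affine image which carries an escaping sequence.
\end{lemma}
\begin{proof}
By Klee's theorem, some affine image $C\subseteq\mathbb R^2$ has infinitely many extreme points. Choose extreme points $w_k$ whose polar angles about an interior point are strictly monotone and lie in an interval of length less than $\pi$. They converge to a boundary point, which we translate to $0$. Let $J_k$ be the closed boundary arc from $w_k$ to $w_{k+1}$ that does not contain $0$, and let $J_k'$ be the rest of the boundary. The arc $J'_k$ contains $0$ and all the other $w_j$.

The line through the extreme points $w_k$ and $w_{k+1}$ meets $C$ only in $E_k$. If an inner point of $E_k$ lies on the boundary, then $E_k$ is a boundary arc, and it equals $J_k$ because it does not contain $w_{k+2}$. So the line misses $J'_k$ in every case, and (E1) holds. Since $J_k'$ is connected, the linear functional $\ell_k$ which equals $1$ on $E_k$ satisfies $\ell_k<1$ on $J_k'$. In particular, $\ell_j\le1$ on $E_k$ for all $j$ and $k$.

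Let $D_n=\co(\{0\}\cup\{c\in C\mid|c|\ge1/n\})$. A point of $C$ with $\ell_j\ge1$ lies on a chord parallel to $E_j$ with ends in $J_j$, and the arcs $J_j$ shrink to $0$. Hence $\ell_j<1$ on $D_n$ for all large $j$. For such $j$, the points $(1-\lambda)e+\lambda d$ in (E2) satisfy $\ell_j<1$, so they are not in $E_j$.
\end{proof}

\subsection{Preference Relations and Escaping Sequences}
We now work on $Z=[0,1]\times C$, where $C$ is a compact convex subset of a Hilbert space, and write its points as $x=(s,c)$. One player will choose $s$ and another will choose $c$. The second player can be made to follow any prescribed path.

\begin{lemma}\label{follow}
For every continuous $\gamma:[0,1]\to C$ there is a continuous quasi-concave $u:Z\to\mathbb R$ such that $\gamma(s)$ is the only maximizer of $u(s,\cdot)$ for each $s$.
\end{lemma}
\begin{proof}
For $t\ge0$ and $x=(s,c)$, put
\[
R_t=\overline{\co}\{(s',\gamma(s'))\mid 0\le s'\le\min(t,1)\},\qquad\psi(t,x)=t-s-\dist(x,R_t).
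\]
The sets $R_t$ increase with $t$, continuously in the Hausdorff metric. Hence $\psi$ is continuous, $\psi(t',x)-\psi(t,x)\ge t'-t$ for $t'\ge t$, and $\psi(0,x)\le0$. So $\psi(\cdot,x)$ has a unique zero $r(x)$.

Since $\psi$ is $2$-Lipschitz in $x$, so is $r$. Since $\psi$ is concave in $x$, the sets $\{r\le t\}=\{\psi(t,\cdot)\ge0\}$ are convex. Finally, $r(s,c)\ge s$, with equality if and only if $(s,c)\in R_s$. By Milman's theorem, the face of $R_s$ with first coordinate $s$ has $(s,\gamma(s))$ as its only extreme point, so it consists of that point. Take $u=-r$.
\end{proof}

The first player will have a profitable deviation at every point of the path.

\begin{lemma}\label{build}
Suppose that $C$ carries an escaping sequence. Then there are a continuous $\gamma:[0,1]\to C$ and an admissible acyclic relation $\succ$ on $Z$ such that
\begin{equation}\label{deviate}
(1,\gamma(0))\succ(0,\gamma(0))\quad\text{and}\quad(0,\gamma(s))\succ(s,\gamma(s))\quad\text{for }0<s\le1.
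\end{equation}
If the sequence is strongly escaping, then $\succ$ can be chosen transitive.
\end{lemma}
\begin{proof}
We refer to the situation with (E3) as the strong case. Put $\eta=\theta/4$ in the strong case and $\eta=1/4$ otherwise.

\emph{Step 1: the path.} Let $\beta_k=\dist(0,E_k)>0$. Choose $1=s_1>s_2>\cdots$ tending to $0$ with $s_k\le\beta_k/\beta_1$, and put $I_k=[s_{k+1},s_k]$. Let $\gamma(0)=0$ and $\gamma(s_k)=w_k$, and let $\gamma$ be affine on each $I_k$. Then $\gamma$ is continuous, $\gamma(I_k)=E_k$ and $|\gamma(s)|\ge\beta_1s$. Let $R\subseteq Z$ be the graph of $\gamma$, let $o=(0,0)$, and put
\begin{align*}
V&=\{(s,c)\in Z\mid s>1/2,\ |c|<\beta_1/4\},\\
M&=\{(s,c)\in Z\mid s\ge1/2,\ |c|\le\beta_1/4\},\\
\Omega&=\{\mu y\mid y\in M,\ 0\le\mu\le1\}.
\end{align*}
The set $\Omega$ is compact, and its points satisfy $|c|\le\beta_1s/2$. Hence $\Omega\cap R=\{o\}$.

\emph{Step 2: the preferred sets.} We construct open convex sets $G_k\subseteq Z$, $k\ge1$, such that
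\begin{itemize}
\item[(G1)] $\{0\}\times E_k\subseteq G_k$ and $\cl G_k\cap R=\emptyset$;
\item[(G2)] each point of $V$ lies in all but finitely many $G_k$;
\item[(G3)] $\sup\{\dist(x,\Omega)\mid x\in\cl G_k\}\to0$ as $k\to\infty$;
\item[(G4)] in the strong case, $\cl G_k\cap\Omega\cap\{s\le\eta\}=\emptyset$.
\end{itemize}
Put $D_0=\emptyset$ and, for $n\geq0$, consider the compact convex set
\[
Q_{k,n}=\co\bigl((\{0\}\times E_k)\cup(M\cap([0,1]\times D_n))\bigr).
\]
Its points with $s=0$ form $\{0\}\times E_k$, which misses $R$ and $\Omega$ by (E1). Its other points have the form
\begin{equation}\label{points}
(\lambda\sigma,(1-\lambda)e+\lambda d),\qquad e\in E_k,\quad(\sigma,d)\in M,\quad d\in D_n,\quad0<\lambda\le1.
\end{equation}
Hence $Q_{k,n}$ lies within distance $\max(|w_k|,|w_{k+1}|)$ of $\Omega$.

Fix $n\ge1$ and take $m$ from (E2). For $k\ge m$, no point (\ref{points}) lies in $R\cap\{0<s\le s_m\}$. The compact set $R\cap\{s\ge s_m\}$ has positive distance from $\Omega$, so it also misses $Q_{k,n}$ for large $k$. Thus $Q_{k,n}\cap R=\emptyset$ for all large $k$. Let $n(k)$ be the largest $n\in\{0,\dots,k\}$ with $Q_{k,n}\cap R=\emptyset$, and put $Q_k=Q_{k,n(k)}$. Then $n(k)\to\infty$, so each point of $M$ lies in all but finitely many $Q_k$.

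In the strong case, suppose that a point (\ref{points}) with first coordinate at most $\eta$ equals $\mu(\sigma',d')$, where $(\sigma',d')\in M$ and $0\le\mu\le1$. Then $\lambda,\mu\le\theta/2\le1/2$. Since $0\in C$, we get
\[
e=\tfrac{\mu}{1-\lambda}d'-\tfrac{\lambda}{1-\lambda}d\in\theta(C-C),
\]
contrary to (E3). So $Q_k$ misses the compact set $\Omega\cap\{s\le\eta\}$.

Now (G1)--(G4) hold for $G_k=\{x\in Z\mid\dist(x,Q_k)<r_k\}$, if $r_k\in(0,1/k)$ is small enough.

\emph{Step 3: the relation.} For $a\in\{*,0,1,2,\dots\}$, we pair a closed set $F_a$ with an open convex set $G_a$. Put
\begin{align*}
F_*&=(\{0\}\times C)\cup\Omega\cup\bigcup_{k\ge1}\cl G_k,&G_*&=V,\\
F_0&=\Omega\cap\{s\ge\eta\},&G_0&=\emptyset.
\end{align*}
For $k\ge1$, put $F_k=(I_k\times C)\cup\cl G_k$ in the strong case and $F_k=I_k\times C$ otherwise. The set $F_*$ is closed by (G3), and $F_*\cap R=\{o\}$. Moreover, $V\subseteq F_0\subseteq F_*$, and the sets $F_a$ cover $Z$. Define
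\begin{equation}\label{rel}
y\succ x\iff y\in G_a\text{ for every }a\text{ such that }x\in F_a.
\end{equation}

\emph{Upper sections.} Each $U(x)$ is an intersection of sets $G_a$, hence convex. It is empty if $x\in F_0$. A point lies in at most two of the sets $I_k\times C$. In the strong case, a point lying in infinitely many $\cl G_k$ belongs to $\Omega$ by (G3), and then to $F_0$ by (G4). So for $x\notin F_0$ the intersection is finite, and $U(x)$ is open.

\emph{Lower sections.} The complement of $L(y)$ is $\bigcup\{F_a\mid y\notin G_a\}$. If $y\in V$, this union is finite by (G2). If $y\notin V$, it includes $F_*$, and by (G3) the set $F_*$ contains every limit of points of $F_k$ with $k\to\infty$. In both cases the union is closed.

\emph{Acyclicity.} Let $h=0$ on $Z\setminus F_*$, $h=1$ on $F_*\setminus V$ and $h=2$ on $V$. Suppose that $y\succ x$. Then $x\notin F_0$, so $h(x)\le1$. Also, $y$ lies in some $G_a\subseteq F_*$, so $h(y)\ge1$. If $h(x)=1$, then $y\in G_*=V$. Thus $h(y)>h(x)$ in every case, and $\succ$ is irreflexive and acyclic.

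\emph{Transitivity.} In the strong case, $G_a\subseteq F_a$ for every $a$. If $y\succ x$, then every $F_a$ containing $x$ therefore contains $y$, and so $U(y)\subseteq U(x)$.

\emph{Deviations.} The point $o$ lies in $F_*$ and in no other $F_a$, so $U(o)=V\ni(1,0)$. For $s>0$, the point $(s,\gamma(s))$ lies only in those $F_k$, $k\geq1$, with $s\in I_k$. For these $k$ we have $(0,\gamma(s))\in G_k$ by (G1). This proves (\ref{deviate}).
\end{proof}

\begin{theorem}\label{non}
Let $i\ne j$, and suppose that $X_i$ has more than one point and $X_j$ is not a polytope. Then there is a Nash game on $X$ without equilibrium such that
\begin{itemize}
\item[(a)] every player other than $i$ has a utility function which is continuous and quasi-concave on $X$;
\item[(b)] $\succ_i$ is admissible and acyclic;
\item[(c)] if $X_j$ is infinite-dimensional, then $\succ_i$ is a strict partial order.
\end{itemize}
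\end{theorem}
\begin{proof}
By Lemma \ref{infinite} or Lemma \ref{plane}, there is a continuous affine surjection $g:X_j\to C$, where $C$ carries an escaping sequence. The sequence is strongly escaping if $X_j$ is infinite-dimensional. Choose a continuous affine surjection $f:X_i\to[0,1]$ and put $\pi(x)=(f(x_i),g(x_j))$. Take $\gamma$ and $\succ$ from Lemma \ref{build}, and $u$ from Lemma \ref{follow}.

Let $y\succ_ix$ mean $\pi(y)\succ\pi(x)$. Give player $j$ the utility $u\circ\pi$, and give the remaining players constant utilities. Since $\pi$ is continuous and affine, (a)--(c) hold. If player $j$ cannot improve on $x$, then $g(x_j)=\gamma(f(x_i))$, because $g$ is onto. But then player $i$ can improve by (\ref{deviate}), because $f$ is onto.
\end{proof}

\section{Strategy Sets which Guarantee an Equilibrium}
We say that the strategy sets $(X_i)_{i\in\Lambda}$ \emph{guarantee an equilibrium} for a class of relations if every Nash game on $X$ with admissible preferences from that class has an equilibrium. A continuous quasi-concave utility defines an admissible relation which belongs to all the classes below. Hence Theorems \ref{exist} and \ref{non} combine to give our main result.

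\begin{theorem}\label{main}
Let $X_1,\dots,X_N$ be non-empty compact convex subsets of Hausdorff locally convex spaces, at least two of which have more than one point. These sets guarantee an equilibrium
\begin{itemize}
\item[(a)] for strict partial orders if and only if they are all finite-dimensional;
\item[(b)] for acyclic relations, and likewise for all irreflexive relations, if and only if they are all polytopes;
\item[(c)] for intersections of finitely many interval orders, always.
\end{itemize}
The same statements hold for generalized Nash games with regular constraint maps.
\end{theorem}

\begin{remark}
\begin{itemize}
\item[(i)] Read continuity in \cite[Section 4]{sultana} as the openness of sections relative to $X$. Then Theorems 4.1 and 4.2 of that paper fail, already for a Nash game on an interval and a disc. By Theorem \ref{exist}, the conclusion of its Theorem 4.2 does hold under this reading if the relations are transitive or the strategy sets are polytopes.
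\item[(ii)] In (c), ``finitely'' cannot be replaced by ``countably''. In the strong case of Lemma \ref{build}, let $h_a=h$ on $Z\setminus F_a$, $h_a=3$ on $F_a\setminus G_a$ and $h_a=4+h$ on $G_a$. By (\ref{rel}), and since $h$ increases along $\succ$, we have $y\succ x$ if and only if $h_a(y)>h_a(x)$ for all $a$.
\item[(iii)] The games in Theorem \ref{non} have no moving constraints. They thus differ from the example of T\'obi\'as \cite{tobias}, where non-existence comes from constraint maps which are not lower semi-continuous.
\end{itemize}
\end{remark}

\section{Applications}
We first consider mixed strategies. The Radon probability measures on a non-empty compact Hausdorff space $S$ form a weak$^*$ compact convex set. It is a polytope if $S$ is finite, and it is infinite-dimensional otherwise. By Theorem \ref{main}, Glicksberg's passage from finite to compact action spaces \cite{glicksberg} has no analogue for admissible partial orders.

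\begin{corollary}
Let $N\ge2$, and let $S_1,\dots,S_N$ be compact Hausdorff action spaces with at least two points each. The sets of mixed strategies guarantee an equilibrium for strict partial orders if and only if every $S_i$ is finite.
\end{corollary}

We next consider the Arrow-Debreu economy under uncertainty of \cite[Section 5]{sultana}. There are $H$ state-contingent commodities, with prices in the unit simplex $\Delta\subseteq\mathbb R^H_+$, and finitely many consumers and producers. Consumer $i$ has a consumption set $A_i\subseteq\mathbb R^H_+$, an endowment $e_i$, and shares $\theta_{ij}\ge0$ with $\sum_i\theta_{ij}=1$. Producer $j$ has a production set $B_j\subseteq\mathbb R^H$. At a state $x=(a,b,p)$ in $X=\prod_iA_i\times\prod_jB_j\times\Delta$, the budget set of consumer $i$ is
\[
K_i(x)=\Bigl\{a_i'\in A_i\Bigm|\langle p,a_i'\rangle\le\langle p,e_i\rangle+\max\Bigl(0,\sum_j\theta_{ij}\langle p,b_j\rangle\Bigr)\Bigr\}.
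\]
Preferences are relations on $X$, so they may depend on prices and on the choices of other agents.

\begin{theorem}
Suppose that for every consumer $i$ and every producer $j$:
\begin{itemize}
\item[(a)] $A_i$ and $B_j$ are compact and convex, and $0\in B_j$;
\item[(b)] some $\hat a_i\in A_i$ is smaller than $e_i$ in every coordinate;
\item[(c)] $\succ_i$ is a continuous convex strict partial order on $X$.
\end{itemize}
Then there is a state $(a,b,p)$ at which every consumer satisfies (\ref{eq}), every $b_j$ maximizes $\langle p,\cdot\rangle$ on $B_j$, and $\sum_ia_i\le\sum_ie_i+\sum_jb_j$.
\end{theorem}
\begin{proof}
The budget maps have closed graphs and convex values. They have non-empty values and are lower semi-continuous because $\hat a_i$ satisfies the budget inequality strictly. Give the consumers the maps (\ref{hatP}) provided by Proposition \ref{key}. Let producer $j$ maximize $\langle p,b_j\rangle$ on $B_j$, and let an additional player maximize $\langle p,z\rangle$ over $p\in\Delta$, where $z=\sum_i(a_i-e_i)-\sum_jb_j$. All these preference maps satisfy the hypotheses of Proposition \ref{SS}, which yields a state $(a,b,p)$ that is optimal for every agent.

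Profits are non-negative because $0\in B_j$, so adding the budget inequalities gives $\langle p,z\rangle\le0$. Since $p$ maximizes $\langle\cdot,z\rangle$ on $\Delta$, every coordinate of $z$ is non-positive.
\end{proof}

\begin{remark}
In contrast to \cite[Theorem 5.1]{sultana}, the preference maps of the consumers need not be lower semi-continuous (see Remark \ref{wild}). Consumers may also be satiated, and for this reason we do not assert that $\langle p,z\rangle=0$.
\end{remark}

\end{document}
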